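\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\title{Optimal cost distributions among all unbiased estimators for stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unbiased estimator for a stochastic differential equation (SDE) has a random cost, whose distribution is usually optimized within a fixed family of estimators. We determine how light its tail can be among all unbiased estimators with bounded variance, the cost being the number of evaluations of the coefficients. Suppose that the diffusion coefficient has $r\geq2$ derivatives, the drift has $r-1$ and the payoff has smoothness $s$. For general SDEs with at least five components and three Brownian motions, the optimal tail is polynomial, with exponent $r\min(s,r-1)$. For Lipschitz payoffs this exponent is reached by the coupled sum estimator of Rhee and Glynn, and for smoother payoffs by a new estimator. For uniformly elliptic SDEs in dimension at least two, the optimal tail is $(n!)^{-r}$ up to an exponential factor. In particular, an infinite horizon cannot be avoided.
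\end{abstract}

\section{Introduction}

The solution of an SDE can rarely be sampled exactly, so Monte Carlo methods usually work with a time-discrete scheme and inherit its bias. McLeish \cite{M} and Rhee and Glynn \cite{RG} removed this bias by stopping the multilevel sum of Giles \cite{Gi} at a random level $N$. The price is a random and unbounded cost $\tau$. The tail of $\tau$ decides whether the expected cost is finite. It also governs the completion time when independent copies are run in parallel, which is a main reason for wanting unbiasedness (see Wang, Blanchet and Glynn \cite{WBG}).

The distribution of $N$ has been optimized by Rhee and Glynn \cite{RG}, Kahal\'e \cite{K}, Cui et al.\ \cite{CLZZ} and Zheng, Pan and Wang \cite{ZPW}; see He and Zheng \cite{HZ} for the single term estimator. For a scheme of strong order $p$, the distribution with an infinite horizon found in \cite{ZPW} minimizes the product of variance and expected cost, and gives $P(\tau\geq n)$ of order $n^{-p-1/2}$. Other choices of $N$ bring the tail close to $n^{-2p}$, where the condition for finite variance fails. For elliptic equations there are unbiased estimators of a different kind; see Wagner \cite{W}, Bally and Kohatsu-Higa \cite{BK}, Henry-Labord\`ere, Tan and Touzi \cite{HTT} and Andersson, Kohatsu-Higa and Yuasa \cite{AKY}.

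All these results concern particular constructions. They leave open whether the infinite horizon and the heavy tail belong to the construction or to the problem. Known lower bounds for SDEs, such as those of Petras and Ritter \cite{PR} and M\"uller-Gronbach and Yaroslavtseva \cite{MY}, concern the error at a given cost. We know of no earlier sharp bound on the cost distribution of an arbitrary unbiased estimator for SDEs.

In this article, we optimize the tail over all unbiased estimators with bounded variance. Let the diffusion coefficient, the drift and the payoff have smoothness $r$, $r-1$ and $s$, and let $\tau$ count evaluations of the coefficients. Apart from a few low dimensions, the best possible tails are
\[
P(\tau\geq n)\approx n^{-r\min(s,r-1)}\quad\text{in general},\qquad
P(\tau\geq n)\approx (n!)^{-r}\quad\text{under ellipticity};
\]
see Theorems \ref{main1} and \ref{main2}. These assumptions allow a scheme of strong order $p=r/2$. Thus, for Lipschitz payoffs, no method improves on the exponent $2p$ of Rhee and Glynn. For smoother payoffs we construct an estimator that multiplies this exponent by $\min(s,r-1)$, and this factor is optimal.

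The lower bounds use coefficients made of small bumps, as in Bakhvalov's method (see \cite{N}), and the fact that a decision tree computes a polynomial (see \cite{NS}). The link between the tail of a running time and smoothness in the bias of a coin comes from work on Bernoulli factories by Nacu and Peres \cite{NP} and Holtz, Nazarov and Peres \cite{HNP}. The sources of the upper bounds are indicated where they are used.

Section 2 recalls the coupled sum estimator and formulates the problem. Section 3 proves the lower bound for general SDEs, and Section 4 constructs estimators that match it. Section 5 treats elliptic SDEs, and Section 6 concludes.

\section{Unbiased estimators and their cost}

Let $X$ solve
\[
dX(t)=\mu(X(t))\,dt+\sigma(X(t))\,dB(t),\qquad X(0)=0,
\]
where $\mu:\mathbb R^d\to\mathbb R^d$, $\sigma:\mathbb R^d\to\mathbb R^{d\times m}$ and $B$ is a standard Brownian motion in $\mathbb R^m$. We wish to estimate $\theta=E(Y)$, where $Y=f(X(1))$.

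Let $Y_0,Y_1,\dots$ be square integrable approximations of $Y$, let $Y_{-1}=0$, and let $N$ be an independent nonnegative integer with unbounded support. The coupled sum estimator is
\[
Z=\sum_{k=0}^N\frac{Y_k-Y_{k-1}}{P(N\geq k)}.
\]

\begin{thm}[Rhee and Glynn \cite{RG}, Theorem 1]\label{RGthm}
If $\sum_{k\geq0}E[(Y_{k-1}-Y)^2]/P(N\geq k)$ is finite, then $E(Z)=E(Y)$, and $E(Z^2)$ is at most this sum.
\end{thm}

To compare $Z$ with every other estimator, we need a class of problems and a model of computation. Fix an integer $r\geq2$ and real numbers $s>0$ and $K\geq1$, and put $J=\lceil s\rceil-1$.

\begin{assumption}\label{A}
The entries of $\mu$ are of class $C^{r-1}$ and those of $\sigma$ are of class $C^r$. They and their partial derivatives up to these orders are bounded by $K$. The payoff satisfies $|f(0)|\leq1$, its partial derivatives of orders $1,\dots,J$ are bounded by $1$, and those of order $J$ are H\"older continuous with exponent $s-J$ and constant $1$.
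\end{assumption}

Let $\mathcal C_{r,s}$ be the class of triples $(\mu,\sigma,f)$ satisfying Assumption \ref{A}, and let $\mathcal E_{r,s}$ be the subclass with $\sigma\sigma^T\geq K^{-1}I$. Lipschitz payoffs correspond to $s=1$, and schemes of Milstein type to $r=2$. The extra derivative of $\sigma$ makes the smoothness assumption the same for the It\^o and the Stratonovich form of the equation.

An \emph{evaluation} at $x$ returns $\mu(x)$, $\sigma(x)$ and their derivatives at $x$ up to orders $r-1$ and $r$. An \emph{estimator} knows $f$ and has a random seed whose law does not depend on $\mu$ and $\sigma$. It makes evaluations one after another, stops almost surely after a finite number $\tau\geq1$ of them, and returns a number $Z$. Each point, each decision to stop and the output are measurable functions of the seed and the previous answers. There is no other restriction, so lower bounds for $\tau$ also apply to running time.

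We call an estimator \emph{admissible} on a class if $E(Z)=\theta$ for every problem in it and $V:=\sup E(Z^2)<\infty$. Since $\theta$ is bounded on $\mathcal C_{r,s}$, the second condition says that the variance is bounded. Our problem is to make
\[
F(n):=\sup P(\tau\geq n)
\]
decay as fast as possible. Both suprema are taken over the class.

We write $\|\cdot\|_q$ for the $L^q$ norm. The positive constants $c$ and $C$ may change from line to line. They depend on $d,m,r,s,K$, on their subscripts and, in lower bounds, on $V$. Finally, we put
\[
\kappa=r\min(s,r-1).
\]

\section{Lower bound for general SDEs}

We build the drift from independent signs with mean $b$. The solution averages so many signs that the mean of $\theta$ is nearly singular at $b=0$. In contrast, the runs that use at most $n$ evaluations contribute a function of $b$ that is smooth on the scale $n^{-1/2}$. Longer runs must make up the difference.

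For an integer $L\geq1$ and $0<u\leq1/(4L)$, define
\[
Dg=\sum_{i=0}^L(-1)^i\binom Li g(u-iu).
\]
Then $|Dg|\leq2^L\sup|g|$ and $|Dg|\leq u^L\sup|g^{(L)}|$, with suprema over $[-1/4,1/4]$. For $g(b)=(b^+)^s$ we have $Dg=u^s$.

A \emph{sign family} is a family of problems with a common payoff, indexed by countably many signs $e_j=\pm1$, such that the evaluation at any given point depends on at most one sign. We write $E_b$ for expectation when the signs are independent with mean $b$, and put $\Theta(b)=E_b(\theta)$.

\begin{lemma}\label{smooth}
For every estimator that is admissible on a sign family and every $l\geq1$,
\[
|D\Theta|\leq C_L\Big(\sqrt{F(2^l)}+u^L\sum_{k=0}^{l-1}2^{kL/2}\sqrt{F(2^k)}\Big).
\]
\end{lemma}

\begin{proof}
Let $A_k=\{2^k\leq\tau<2^{k+1}\}$ and $\Theta_k(b)=E_b(Z1_{A_k})$. By unbiasedness,
\[
\Theta(b)=E_b(Z1_{\{\tau\geq2^l\}})+\sum_{k<l}\Theta_k(b).
\]
The first term is at most $\sqrt{VF(2^l)}$ in absolute value, by the Cauchy--Schwarz inequality.

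Let $S$ be the set of indices of the signs inspected during a run. For a fixed seed, the runs in $A_k$ are leaves of a binary decision tree, and a leaf has probability $\prod_{j\in S}(1+be_j)/2$. Hence
\[
\Theta_k(b)=E_0\Big[Z1_{A_k}\prod_{j\in S}(1+be_j)\Big].
\]
This is a polynomial, because $|S|<2^{k+1}$ on $A_k$. For $z=b+iy$ with $|b|\leq1/2$, we have $|1\pm z|\leq(1\pm b)e^{2y^2}$. Therefore
\[
|\Theta_k(z)|\leq e^{2^{k+2}y^2}E_b(|Z|1_{A_k})\leq e^{2^{k+2}y^2}\sqrt{VF(2^k)}.
\]
Cauchy's estimate on circles of radius $2^{-k/2}/4$ gives $|\Theta_k^{(L)}|\leq C_L2^{kL/2}\sqrt{F(2^k)}$ on $[-1/4,1/4]$. The two bounds for $D$ complete the proof.
\end{proof}

\begin{lemma}\label{hard}
Let $d\geq5$ and $m\geq3$. Put $\kappa'=\kappa$ if $s\leq r-1$, and otherwise let $\kappa'>\kappa$ be arbitrary. For all $L$ and $u$ as above, $\mathcal C_{r,s}$ contains a sign family with $D\Theta\geq c_{L,\kappa'}\,u^{\kappa'}$.
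\end{lemma}

\begin{proof}
Put $s'=\kappa'/r$. Fix a nonzero smooth $\psi:\mathbb R^3\to[0,1]$ with compact support in $(0,1)^3$. Fix also a function $H$ that equals $(y^+)^{s'}$ for $y\leq1$, is smooth on $(0,\infty)$ and is constant on $[2,\infty)$. Let $\delta=\vartheta u$, where $\vartheta\in(0,1]$ will be chosen below. Let $(X_1,X_2,X_3)=W:=(B_1,B_2,B_3)$ and
\[
dX_4=\eta\,\delta^{r-1}\sum_{j\in\mathbb Z^3}e_j\,\psi\big((X_1,X_2,X_3)/\delta-j\big)\,dt.
\]
If $s\leq r-1$, take $f(x)=\eta H(x_4)$. If $s>r-1$, take $dX_5=\eta H(X_4)\,dt$ and $f(x)=x_5$; in this case $H\in C^{r-1}$, since $s'>r-1$. The remaining components are zero. For a small $\eta\in(0,1]$, independent of $\delta$, this is a sign family in $\mathcal C_{r,s}$, and $|X_4|\leq1$ on $[0,1]$.

Let $O_j(t)=\int_0^t\psi(W(t')/\delta-j)\,dt'$ and $O=\sum_jO_j\leq1$. Then
\[
X_4=\eta\,\delta^{r-1}(bO+\zeta),\qquad \zeta=\sum_j(e_j-b)O_j.
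\]
Two points of the same cube of side $\delta$ are at distance at most $2\delta$, so
\[
\sum_jO_j(t)^2\leq2\int_0^1\Big(\int_{t_1}^\infty1\{|W(t_2)-W(t_1)|\leq2\delta\}\,dt_2\Big)dt_1.
\]
The inner integral is distributed as $\delta^2$ times the total time that $W$ spends in the ball of radius $2$. In dimension three this time has all moments. Minkowski's inequality, together with Hoeffding's inequality conditionally on $W$, gives $\|\zeta(t)\|_q\leq C_q\delta$ for every $q$. Moreover, $W(t)/\delta$ modulo $\mathbb Z^3$ has a density bounded below for $t\geq1/4$. Thus $E(O(t))\geq c$, and hence $E(O(t)^{s'})\geq c_{\kappa'}$, for $t\geq1/2$.

For $|b|\leq Lu$, the bound on $\zeta$ yields
\[
\big|E_b[((bO+\zeta)^+)^{s'}]-(b^+)^{s'}E(O^{s'})\big|\leq C_{L,\kappa'}\,u^{s'}\vartheta^{\min(s',1)}.
\]
Consequently, the function $g_t(b)=E_b[H(X_4(t))]$ satisfies
\[
Dg_t\geq(\eta\,\delta^{r-1}u)^{s'}\big(E(O(t)^{s'})-C_{L,\kappa'}\,\vartheta^{\min(s',1)}\big).
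\]
For small $\vartheta$, independent of $u$, both $Dg_1$ and $\int_0^1Dg_t\,dt$ are at least $c_{L,\kappa'}u^{rs'}$. Finally, $\Theta=\eta g_1$ in the first case and $\Theta=\eta\int_0^1g_t\,dt$ in the second.
\end{proof}

\begin{proposition}\label{lower}
Let $d\geq5$ and $m\geq3$. Every admissible estimator on $\mathcal C_{r,s}$ satisfies $F(n)\geq c_\epsilon n^{-\kappa-\epsilon}$ for all $n\geq1$ and $\epsilon>0$. If $s\leq r-1$, then also $\limsup_{n\to\infty}n^\kappa F(n)>0$.
\end{proposition}

\begin{proof}
Lemmas \ref{smooth} and \ref{hard} give
\begin{equation}\label{key}
c_{L,\kappa'}\,u^{\kappa'}\leq\sqrt{F(2^l)}+u^L\sum_{k<l}2^{kL/2}\sqrt{F(2^k)}.
\end{equation}
Take $\epsilon'>0$, $L>\kappa'(1+\epsilon')/\epsilon'$ and $u=2^{-l(1+\epsilon')/2}/(4L)$. Since $F\leq1$, the last term is $O(2^{-lL\epsilon'/2})=o(u^{\kappa'})$. Thus $F(2^l)$ is at least a constant times $2^{-l\kappa'(1+\epsilon')}$ for large $l$. As $F$ is nonincreasing and $\kappa'(1+\epsilon')$ can be arbitrarily close to $\kappa$, the first claim follows.

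If $s\leq r-1$, take $L>\kappa$ and $u=2^{-l/2}/(4L)$. Then (\ref{key}) implies
\[
c_L\leq\sum_{k\leq l}2^{-(l-k)(L-\kappa)/2}\sqrt{2^{k\kappa}F(2^k)}.
\]
If $2^{k\kappa}F(2^k)$ tended to zero, so would the right side.
\end{proof}

\section{Optimal distribution for general SDEs}

In this section $d$ and $m$ are arbitrary. Let $\mu_x$ and $\sigma_x$ be the Taylor polynomials of $\mu$ and $\sigma$ at $x$, of degrees $r-2$ and $r-1$. One evaluation determines them, and
\begin{equation}\label{taylor}
|\mu(y)-\mu_x(y)|\leq C|y-x|^{r-1},\qquad|\sigma(y)-\sigma_x(y)|\leq C|y-x|^r.
\end{equation}

\subsection{Lipschitz and H\"older payoffs}

Put $\Psi_0=x$ and
\[
\Psi_{j+1}(t)=x+\int_0^t\mu_x(\Psi_j)\,dt'+\int_0^t\sigma_x(\Psi_j)\,dB.
\]
Each $\Psi_j$ is a finite linear combination of iterated It\^o integrals. With an independent uniform variable $U$ on $[0,1]$, define one step of length $h$ by
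\begin{equation}\label{scheme}
x\longmapsto\Psi_r(h)+h\,(\mu-\mu_x)\big(\Psi_{r-1}(Uh)\big).
\end{equation}
It uses two evaluations. For $r=2$ it is essentially the randomized Milstein scheme of Kruse and Wu \cite{KW}.

\begin{proposition}\label{upper1}
Let $s\leq1$, and let $Y_k$ be the payoff of the scheme (\ref{scheme}) with $h=2^{-k}$. The coupled sum estimator with $P(N\geq k)=\min(1,(k+1)^22^{-rsk})$ is admissible on $\mathcal C_{r,s}$, and $F(n)\leq Cn^{-rs}\log^2(n+1)$.
\end{proposition}

\begin{proof}
By induction, $\|\Psi_j(t)-x\|_q\leq C_{j,q}\sqrt t$ for all $q$ and $t\leq1$. Let $X^x$ be the solution started at $x$. A second induction, using (\ref{taylor}), the Lipschitz continuity of the coefficients and the It\^o isometry, gives
\[
\|X^x(t)-\Psi_j(t)\|_2\leq Ct^{(j+1)/2},\qquad0\leq j\leq r-1.
\]
With $\Psi=\Psi_{r-1}$, the difference between $X^x(h)$ and (\ref{scheme}) is
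\begin{align*}
&\int_0^h[\sigma(X^x)-\sigma_x(\Psi)]\,dB+\int_0^h[\mu(X^x)-\mu(\Psi)]\,dt\\
&\qquad+\Big(\int_0^h(\mu-\mu_x)(\Psi)\,dt-h(\mu-\mu_x)(\Psi(Uh))\Big).
\end{align*}
The first and third terms are centered, with $L^2$ norm $O(h^{(r+1)/2})$. The second has norm $O(h^{1+r/2})$.

Let $R_i$ be the global error after $i$ steps. Then $R_{i+1}-R_i$ is the sum of this local error and the difference of the increments of two exact solutions started $R_i$ apart. That difference has conditional mean $O(h|R_i|)$ and conditional second moment $O(h|R_i|^2)$. Hence
\[
E|R_{i+1}|^2\leq(1+Ch)E|R_i|^2+Ch^{r+1}.
\]
So the mean square error at time $1$ is $O(h^r)$, and Jensen's inequality gives $E[(Y_k-Y)^2]\leq C2^{-rsk}$. Theorem \ref{RGthm} proves admissibility, and $\tau<2^{N+2}$ gives the tail.
\end{proof}

\subsection{Smoother payoffs}

Now let $1<s<r-1$, so that $1\leq J\leq r-2$. Along an approximate path with error $\lambda$, we replace the SDE by a linear equation for the monomials in $X$, in the manner of Carleman \cite{C}. This reduces the error to $\lambda^s$. Because the new equation is linear, it can be estimated without bias at a cost that has all moments.

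Only evaluations are counted in this construction. The seed contains whole Brownian and Poisson paths. Stochastic integrals, and solutions of equations whose coefficients are already known, are measurable functions of these paths and of the data (see \cite{Ka}).

Fix a smooth compactly supported $\omega$ with $\sum_{z\in\mathbb Z^d}\omega(x-z)=1$. Put
\[
\mu^k(x)=\sum_{z\in2^{-k}\mathbb Z^d}\omega(2^k(x-z))\,\mu_z(x),
\]
and define $\sigma^k$ in the same way. A bounded number of evaluations determines $\mu^k$ and $\sigma^k$ on a ball of radius $2^{-k}$. By Taylor's theorem and the Leibniz rule,
\begin{equation}\label{interp}
|\partial^\beta(\mu-\mu^k)|\leq C2^{-k(r-1-|\beta|)},\qquad|\partial^\beta(\sigma-\sigma^k)|\leq C2^{-k(r-|\beta|)}
\end{equation}
for $|\beta|\leq r-1$ and $|\beta|\leq r$, respectively.

Let $\nu^k$ be independent Poisson processes of rates $4^k$, and let $M^k(t)=2^{-k}(\nu^k(t)-4^kt)$. Define $X^k$ by $X^k(0)=0$ and
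\begin{align*}
dX^k&=\mu^k(X^k)\,dt+\sigma^k(X^k)\,dB+4^{-k}(\mu-\mu^k)(X^k_-)\,d\nu^k\\
&=\mu(X^k)\,dt+\sigma^k(X^k)\,dB+2^{-k}(\mu-\mu^k)(X^k_-)\,dM^k.
\end{align*}
Write $B_0(t)=t$. If $M$ is one of the $B_i$ or $M^k$, then the inequalities of Burkholder and Kunita (see \cite[Section 4.4]{Ap}) give
\begin{equation}\label{kunita}
E\Big|\int_0^tH\,dM\Big|^q\leq C_q\int_0^tE|H|^q\,dt',\qquad q\geq2,\ t\leq1,
\end{equation}
for predictable $H$. The constant is independent of $k$, since $4^k2^{-kq}\leq1$. With (\ref{interp}) and Gronwall's lemma we obtain
\begin{equation}\label{base}
\sup_{t\leq1}\|X(t)-X^k(t)\|_q\leq C_q\lambda_k,\qquad\lambda_k:=2^{-rk}.
\end{equation}

Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $J$, and let $\Pi_yg\in\mathcal P$ be the Taylor polynomial of $g$ at $y$. Let $\mathcal L_0$ be the generator of $X$, and let $\mathcal L_i=\sigma_i\cdot\nabla$, where $\sigma_i$ is the $i$-th column of $\sigma$. It\^o's formula reads $d\varphi(X)=\sum_{i=0}^m\mathcal L_i\varphi(X)\,dB_i$. We imitate it by a process $\Lambda^k$ of linear functionals on $\mathcal P$, defined by the finite-dimensional linear SDE
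\[
d\Lambda^k_t(\varphi)=\sum_{i=0}^m\Lambda^k_t\big(\Pi_{X^k(t)}\mathcal L_i\varphi\big)\,dB_i,\qquad\Lambda^k_0(\varphi)=\varphi(0).
\]
In this subsection, $Y_0=0$ and $Y_k=\Lambda^k_1(\Pi_{X^k(1)}f)$ for $k\geq1$. For a functional $\Gamma$, we write $\Gamma\langle y\rangle$ for the vector of centered moments $\Gamma((\cdot-y)^\alpha)$, $|\alpha|\leq J$.

\begin{lemma}\label{center}
Suppose that $d\Gamma(\varphi)=\sum_{i=0}^m[\Gamma(\Pi_{X^k}\mathcal L_i\varphi)+S_i(\varphi)]\,dB_i$ for $\varphi\in\mathcal P$. Then $g=\Gamma\langle X^k\rangle$ satisfies
\[
dg=\sum_{i=0}^m(A_ig+\widetilde S_i)\,dB_i+A_{m+1}g_-\,dM^k,\qquad|(A_i)_{\alpha\beta}|\leq C\lambda_k^{(|\alpha|-|\beta|)^+}.
\]
Here $\widetilde S_i=S_i\langle X^k\rangle$ for $i\geq1$, and $\widetilde S_0$ is a linear function of $S_0\langle X^k\rangle,\dots,S_m\langle X^k\rangle$ with bounded coefficients.
\end{lemma}

\begin{proof}
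Put $y=X^k(t-)$, $\varphi=(\cdot-y)^\alpha$, $\Sigma=\sigma(\cdot)-\sigma^k(y)$ and $z=4^{-k}(\mu-\mu^k)(y)$. We apply It\^o's product rule and use that $\Pi_y$ is the identity on $\mathcal P$. The component $(A_ig)_\alpha$ is then $\Gamma\Pi_y$ applied to
\begin{align*}
&(\mu-\mu(y))\cdot\nabla\varphi+\tfrac12\operatorname{tr}(\Sigma\Sigma^T\nabla^2\varphi)+4^k[\varphi(\cdot-z)-\varphi+z\cdot\nabla\varphi]&&(i=0),\\
&\Sigma_i\cdot\nabla\varphi&&(1\leq i\leq m),\\
&2^k[\varphi(\cdot-z)-\varphi]&&(i=m+1).
\end{align*}
The source terms are $S_i(\varphi)$ for $i\geq1$ and $S_0(\varphi)-\sum_{i\geq1}S_i(\sigma_i^k(y)\cdot\nabla\varphi)$ for $i=0$.

Now expand the three displayed functions at $y$. The function $\mu-\mu(y)$ vanishes there, while $|\Sigma(y)|\leq C\lambda_k$ and $|z|\leq C2^{-k}\lambda_k$. So all Taylor coefficients are bounded, and each loss of one degree comes with a factor $\lambda_k$.
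\end{proof}

If $g$ is $f$ or one of the functions $\mathcal L_i(\cdot-y)^\alpha$ with $|\alpha|\leq J$, Taylor's theorem gives
\begin{equation}\label{rem}
|\partial^\beta(g-\Pi_yg)(y')|\leq C|y'-y|^{s-|\beta|}(1+|y'-y|)^J,\qquad|\beta|\leq J.
\end{equation}
For $i\geq1$, the constant can be taken proportional to the H\"older norm $\|\sigma\|_{C^s}$. Note that the derivative on the left is $\beta!$ times the coefficient of $(\cdot-y')^\beta$ in $(\Pi_{y'}-\Pi_y)g$.

\begin{lemma}\label{consistent}
We have $\|Y-Y_k\|_2\leq C\lambda_k^s$ for $k\geq1$.
\end{lemma}

\begin{proof}
Lemma \ref{center} applies to $\Gamma(\varphi)=\varphi(X)-\Lambda^k(\varphi)$, with $S_i(\varphi)=(\mathcal L_i\varphi-\Pi_{X^k}\mathcal L_i\varphi)(X)$. By (\ref{base}) and (\ref{rem}), $\|\widetilde S_i\|_2\leq C\lambda_k^s$. Gronwall's lemma gives the same bound for $\Gamma\langle X^k\rangle$. At time $1$,
\[
Y-Y_k=(f-\Pi_{X^k}f)(X)+\Gamma(\Pi_{X^k}f).
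\]
The first term is controlled by (\ref{rem}). For the second, $\Gamma$ vanishes on constants and the derivatives of $f$ are bounded.
\end{proof}

\begin{lemma}\label{level}
For each $k\geq0$ there is an estimator $\Delta_k$, using $\tau_k$ evaluations, such that
\[
E(\Delta_k)=E(Y_{k+1}-Y_k),\qquad E(\Delta_k^2)\leq C\lambda_k^{2s},\qquad\|\tau_k\|_\gamma\leq C_\gamma4^k\quad\text{for all }\gamma\geq1.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a linear equation for the difference.} Put $\lambda=\lambda_k$, $\Gamma=\Lambda^{k+1}-\Lambda^k$ and
\[
v_\alpha=\lambda^{-|\alpha|}\Lambda^{k+1}\langle X^{k+1}\rangle_\alpha,\qquad w=\lambda^{-s}\,\Gamma\langle X^k\rangle,\qquad\rho=1+|X^{k+1}-X^k|/\lambda.
\]
By (\ref{base}), each moment of $\rho(t)$ is bounded uniformly in $t$ and $k$. We apply Lemma \ref{center} to $\Lambda^{k+1}$ at level $k+1$, with no source terms, and to $\Gamma$ at level $k$, with
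\[
S_i(\varphi)=\Lambda^{k+1}\big((\Pi_{X^{k+1}}-\Pi_{X^k})\mathcal L_i\varphi\big).
\]
Write $B_{m+1}=M^k$ and $B_{m+2}=M^{k+1}$. Then $\Xi=(v,w)$ solves
\begin{equation}\label{lin}
d\Xi=\sum_{i=0}^{m+2}G_i\,\Xi_-\,dB_i,\qquad\Xi(0)=(1,0,\dots,0).
\end{equation}
Each $G_i$ is block triangular, because $w$ does not enter the equation for $v$. Its diagonal blocks are bounded, by Lemma \ref{center}. Its off-diagonal block is bounded by $C\rho^{2s}$, by (\ref{rem}). For $k\geq1$ we have, at time $1$,
\[
Y_{k+1}-Y_k=\Lambda^{k+1}\big((\Pi_{X^{k+1}}-\Pi_{X^k})f\big)+\Gamma(\Pi_{X^k}f)=\lambda^s\,\ell\cdot\Xi(1).
\]
The vector $\ell$ is a known function of $X^k(1)$ and $X^{k+1}(1)$. Its $v$-part has bounded moments of every order. Its $w$-part is bounded, once we drop the coefficient of $w_0=0$. For $k=0$, the variable $Y_1-Y_0=Y_1$ has a representation of the same form.

\emph{Step 2: random coefficients.} Let $1\leq i\leq m$. With $X^k,X^{k+1},\sigma^k,\sigma^{k+1}$ held fixed, the formulas above show that $G_i$ is an affine function of $\sigma$, which we write as $G_i[\sigma]$. For $l\geq k$, (\ref{interp}) and interpolation give
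\[
\lambda^{-1}\sup|\sigma^{l+1}-\sigma^l|+\|\sigma^{l+1}-\sigma^l\|_{C^s}\leq C2^{-(r-s)(l-k)}.
\]
Thus $G_i[\sigma^{l+1}]-G_i[\sigma^l]$ obeys the block bounds of Step 1 with the extra factor $2^{-(r-s)(l-k)}$.

Since $r-s>1$, we can fix $b>2$ and $q>2$, depending only on $r$ and $s$, with $b(1-1/q)<r-s$. For each $l\geq k$, divide $(0,1]$ into $4^l$ equal intervals, and keep each independently with probability $\pi_l=2^{-b(l-k)}$. Let $\chi_l$ be the indicator of the union of the kept intervals, and put
\[
\widehat G_i=G_i[\sigma^k]+\sum_{l\geq k}\frac{\chi_l}{\pi_l}\big(G_i[\sigma^{l+1}]-G_i[\sigma^l]\big).
\]
The average of $\widehat G_i$ over the $\chi_l$ is $G_i$. It obeys the block bounds of Step 1 multiplied by
\[
\xi(t)=1+\sum_{l\geq k}\chi_l(t)\,\pi_l^{-1}2^{-(r-s)(l-k)},
\]
and $\|\xi(t)\|_q\leq C$ by the choice of $q$. The number of kept intervals is a sum of independent indicators with mean $\sum_l4^l\pi_l\leq C4^k$. Its $L^\gamma$ norm is therefore at most $C_\gamma4^k$.

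For $1\leq i\leq m$, let $\widehat B_i=B_i$. For the other three indices, let $\widehat G_i=G_i$ and randomize the integrator instead. Namely, $\widehat B_0$ is a new Poisson process of rate $1$, and $\widehat B_{m+1},\widehat B_{m+2}$ are obtained from $M^k,M^{k+1}$ by replacing the compensators $4^kt,4^{k+1}t$ with new Poisson processes of these rates. Inequality (\ref{kunita}) holds for every $\widehat B_i$.

\emph{Step 3: the estimator.} Let $\widehat\Xi_0=\Xi(0)$ and
\[
\widehat\Xi_{n+1}(t)=\sum_{i=0}^{m+2}\int_0^t\widehat G_i\,\widehat\Xi_n(t'-)\,d\widehat B_i(t'),
\]
where the randomization of Step 2 is drawn independently for each $n$. Write $\widehat\Xi_n=(\widehat v_n,\widehat w_n)$. The new multiplier $\xi$ is independent of $\widehat\Xi_n$ and $\rho$. Hence (\ref{kunita}) and H\"older's inequality give
\[
E|\widehat v_{n+1}(t)|^q\leq C\int_0^tE|\widehat v_n|^q\,dt',\qquad
E|\widehat w_{n+1}(t)|^2\leq C\int_0^t\big(E|\widehat w_n|^2+\|\widehat v_n\|_q^2\big)\,dt'.
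\]
Iterating, and using $j!(n-j)!\geq2^{-n}n!$, we obtain
\begin{equation}\label{picard}
\|\widehat v_n(t)\|_q+\|\widehat w_n(t)\|_2\leq C^{n+1}(n!)^{-1/q}.
\end{equation}
By induction and the stochastic Fubini theorem, the conditional expectation of $\widehat\Xi_n$ given $(B,\nu^k,\nu^{k+1})$ is the $n$-th term of the Picard series of (\ref{lin}). By (\ref{picard}), this series converges, and its sum is the unique solution $\Xi$. Draw $N'$ independently with $P(N'=n)=2^{-n-1}$, and put
\[
\Delta_k=\lambda^s\,2^{N'+1}\,\ell\cdot\widehat\Xi_{N'}(1).
\]
Its mean is $E(Y_{k+1}-Y_k)$. By (\ref{picard}) and H\"older's inequality, its second moment is at most $C\lambda^{2s}$.

\emph{Step 4: the cost.} Consider an interval of length $4^{-l}$, where $l\geq k$. Each of $X^k$ and $X^{k+1}$ is the sum of a continuous It\^o process with bounded coefficients and a jump process. Cut the interval at the jumps, and whenever the continuous part has moved by $2^{-l}$ since the last cut. The number of jumps is Poisson with mean at most $4$. By Brownian scaling, the number of the other cuts has moments bounded uniformly in $k$ and $l$. So the same is true of the number of evaluations needed to know $\mu^l,\sigma^l,\mu^{l+1},\sigma^{l+1}$ near both paths during the interval.

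The two paths are generated by doing this successively on the $4^k$ intervals of level $k$, with one more evaluation at each jump. Each iteration in Step 3 requires the same for every kept interval, and two evaluations at each Poisson time. The kept intervals and $N'$ are independent of the paths. Minkowski's inequality now gives $\|\tau_k\|_\gamma\leq C_\gamma4^k$.
\end{proof}

We can now identify the optimal exponent.

\begin{thm}\label{main1}
Let $\kappa=r\min(s,r-1)$.
\begin{enumerate}
\item[(a)] For all $d,m$ and every $\epsilon>0$, there is an admissible estimator on $\mathcal C_{r,s}$ with $F(n)\leq C_\epsilon n^{-\kappa+\epsilon}$. If $s\leq1$ or $r=2$, a coupled sum estimator achieves $F(n)\leq Cn^{-\kappa}\log^2(n+1)$.
\item[(b)] If $d\geq5$ and $m\geq3$, every admissible estimator on $\mathcal C_{r,s}$ has $F(n)\geq c_\epsilon n^{-\kappa-\epsilon}$ for every $\epsilon>0$. If moreover $s\leq r-1$, then $F(n)=o(n^{-\kappa})$ is impossible.
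\end{enumerate}
\end{thm}

\begin{proof}
Part (b) is Proposition \ref{lower}. For (a), note that a payoff of smoothness $s$ is a bounded multiple of a payoff of any smoothness in $[1,s]$. Proposition \ref{upper1} therefore covers $s\leq1$ and $r=2$. In the other cases, it suffices to treat $1<s<r-1$.

Draw $N$ with $P(N=k)=p_k$ proportional to $(k+1)^24^{-rsk}$, and put $Z=\Delta_N/p_N$. By Lemma \ref{level},
\[
E(Z^2)\leq C\sum_k(k+1)^{-2},\qquad E(\tau^\gamma)\leq C_\gamma\sum_k(k+1)^24^{(\gamma-rs)k}.
\]
By Lemma \ref{consistent}, $E(Z)=\lim_kE(Y_k)=\theta$. The second series converges for $\gamma<rs$, and Markov's inequality gives the tail.
\end{proof}

\begin{remark}
In the dimensions of part (b), an admissible estimator can have bounded $E(\tau^\gamma)$ if $\gamma<\kappa$, and cannot if $\gamma>\kappa$. In particular, bounded variance and bounded expected cost are compatible if $s>1/r$, and incompatible if $s<1/r$. For $r=2$, no moment of the cost above the second can be bounded, even for a linear payoff. The equations in Lemma \ref{hard} have constant $\sigma$, so these obstructions have nothing to do with L\'evy areas.
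\end{remark}

\section{Optimal distribution for elliptic SDEs}

Under ellipticity, the singularity used in Section 3 is smoothed by the noise. A weaker obstruction remains: a path can cross $n$ separate bumps, and their joint effect can be seen only by inspecting all of them.

\begin{proposition}\label{elllower}
If $m\geq d\geq2$, every admissible estimator on $\mathcal E_{r,s}$ satisfies $F(n)\geq c^n(n!)^{-r}$.
\end{proposition}

\begin{proof}
Since $F$ is nonincreasing, we may assume that $n$ is even. Let $\delta=n^{-1/2}$. Fix a smooth $\psi:\mathbb R\to[0,1]$ with compact support in $(0,1)$ and $\psi=1$ on $[1/4,3/4]$. For $1\leq j\leq n$, put $g_j(x)=\eta\,\delta^{r-1}\psi(x/\delta-j+1)$. For $S\subseteq\{1,\dots,n\}$, consider the problem
\[
\sigma=(I_d,0),\qquad\mu(x)=\Big(0,\sum_{j\in S}g_j(x_1),0,\dots,0\Big),\qquad f(x)=\tfrac12n^{-s/2}\cos(\sqrt n\,x_2).
\]
It belongs to $\mathcal E_{r,s}$ for a small fixed $\eta\in(0,1]$. Let $\theta(S)$ be its value, and let $\mathcal D=\sum_S(-1)^{n-|S|}\theta(S)$.

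An evaluation reveals at most one of the indicators $1\{j\in S\}$. For a fixed seed, summing over the leaves of the decision tree shows that $Z1_{\{\tau<n\}}$ is a polynomial of degree less than $n$ in these indicators. Its alternating sum vanishes, and so
\begin{equation}\label{alt}
|\mathcal D|\leq2^n\sqrt{VF(n)}.
\end{equation}

Put $T_j=\int_0^1g_j(B_1(t))\,dt\geq0$, and note that $\sum_jT_j\leq n^{-1/2}$. Integrating out $B_2$ gives $\theta(S)=E[w(\sum_{j\in S}T_j)]$, where $w(y)=\frac12n^{-s/2}e^{-n/2}\cos(\sqrt n\,y)$. Hence
\[
\mathcal D=E\int_0^{T_1}\!\!\cdots\int_0^{T_n}w^{(n)}(y_1+\dots+y_n)\,dy.
\]
On $[0,n^{-1/2}]$, the function $w^{(n)}$ has constant sign and absolute value at least $c^nn^{n/2}$. Thus $|\mathcal D|\geq c^nn^{n/2}E(T_1\cdots T_n)$.

By the Cameron--Martin formula, symmetry and the small ball estimate for Brownian motion,
\[
P\Big(\sup_{t\leq1}|B_1(t)-\sqrt n\,t|\leq\delta/8\Big)\geq e^{-n/2}P\Big(\sup_{t\leq1}|B_1(t)|\leq\delta/8\Big)\geq e^{-Cn}.
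\]
On the event on the left, $g_j(B_1(t))=\eta\,\delta^{r-1}$ whenever $nt-j+1\in[3/8,5/8]$. So $T_j\geq\frac\eta4n^{-(r+1)/2}$ for every $j$. It follows that $|\mathcal D|\geq c^nn^{-rn/2}$. We conclude with (\ref{alt}) and $n^n\leq e^nn!$.
\end{proof}

For the upper bound we use the parametrix method of \cite{W,BK}, of which a second order version is given in \cite{AKY}. We start it from the classical small time expansion of the heat kernel, taken as far as the smoothness allows.

Let $a=\sigma\sigma^T$, and let $\bar a$ be a bound for its eigenvalues on $\mathcal E_{r,s}$. Let $\phi_t$ be the density of $N(0,2\bar atI)$, and let $P_t$ be the transition semigroup of $X$.

\begin{lemma}\label{param}
On $\mathcal E_{r,s}$ there are kernels $Q_t(x,y)$ and $R_t(x,y)$, $0<t\leq1$, and a constant $A$ depending only on the class, such that
\[
|Q_t(x,y)|\leq A\,\phi_t(y-x),\qquad|R_t(x,y)|\leq A\,t^{r/2-1}\phi_t(y-x),
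\]
and $P_t=Q_t+\int_0^tR_{t'}P_{t-t'}\,dt'$ on measurable functions of linear growth. The value $Q_t(x,y)$ is computed from an evaluation at $x$, and $R_t(x,y)$ from evaluations at $x$ and $y$, in a bounded number of operations.
\end{lemma}

\begin{proof}
Fix $x$ and put $z=y-x$. Let $a^{(j)}(z)$ and $\mu^{(j)}(z)$ be the homogeneous Taylor terms of degree $j$ at $x$, with $\mu^{(-1)}=0$. For $0\leq j<r$, define
\[
\mathcal A_jg=\tfrac12\sum_{i,l}\partial_i\partial_l(a^{(j)}_{il}g)-\sum_i\partial_i(\mu_i^{(j-1)}g).
\]
Let $q_0(t,z)$ be the density of $N(0,ta(x))$. We say that a function has weight $j$ if it equals $t^{j/2}H(z/\sqrt t)\,q_0$ for a polynomial $H$. The operator $\mathcal A_i$ changes the weight by $i-2$. With $w=z/\sqrt t$, direct differentiation gives
\[
(\partial_t-\mathcal A_0)\big[t^{j/2}H(w)q_0\big]=\tfrac12t^{j/2-1}\big[jH+w\cdot\nabla H-\operatorname{tr}(a(x)\nabla^2H)\big](w)\,q_0.
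\]
For $j\geq1$, the operator in the last bracket is triangular on monomials, with diagonal entries at least $j$. We can therefore find successively $q_j$ of weight $j$ such that
\[
(\partial_t-\mathcal A_0)q_j=\sum_{i=1}^j\mathcal A_iq_{j-i},\qquad1\leq j<r.
\]
The polynomials have bounded degrees and, by ellipticity, bounded coefficients. Put $Q=\sum_{j<r}q_j$ and $R=(\mathcal L_0^*-\partial_t)Q$, where the adjoint of the generator acts on $y$. Then
\[
R=\sum_{\substack{i,j<r\\i+j\geq r}}\mathcal A_iq_j+\Big(\mathcal L_0^*-\sum_{i<r}\mathcal A_i\Big)Q.
\]
Each term of the first sum has weight at least $r-2$. The second part involves the Taylor remainders of $a$ and $\mu$. Their derivatives of order $j$ are $O(|z|^{r-j})$ for $j\leq2$ and $O(|z|^{r-1-j})$ for $j\leq1$, respectively. Hence $|R|\leq Ct^{r/2-1}(1+|w|)^Cq_0$. Since $(1+|w|)^Cq_0$ is at most a constant times $\phi_t$, both bounds follow.

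Let $g$ be smooth with compact support. By Schauder theory (see \cite[Chapter 9]{Kr}), $P_tg$ is a classical solution of the backward equation, with bounded space derivatives up to order two. Integration by parts gives
\[
\frac d{dt'}Q_{t'}P_{t-t'}g=-R_{t'}P_{t-t'}g.
\]
As $t'\to0$, the density $q_0$ tends to the point mass at zero, and the other $q_j$ tend to zero in $L^1$. Integration over $(0,t)$ proves the identity for such $g$. Both sides are signed measures with finite first absolute moments, so it extends to all functions of linear growth.
\end{proof}

\medskip
\noindent\textbf{Algorithm 1} (estimator for elliptic SDEs).
\begin{enumerate}
\item Draw $N$ with $P(N=k)=p_k$ proportional to $(2A^2)^k(k!)^{-r}$.
\item Draw uniform order statistics $t_1<\dots<t_N$ on $[0,1]$. Put $t_0=0$, $t_{N+1}=1$ and $h_i=t_i-t_{i-1}$.
\item Put $x_0=0$, and draw independent increments $x_i-x_{i-1}$ with densities $\phi_{h_i}$.
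\item Evaluate the coefficients at $x_0,\dots,x_N$, and return
\[
Z=\frac{f(x_{N+1})}{p_N\,N!}\,\frac{Q_{h_{N+1}}(x_N,x_{N+1})}{\phi_{h_{N+1}}(x_{N+1}-x_N)}\prod_{i=1}^N\frac{R_{h_i}(x_{i-1},x_i)}{\phi_{h_i}(x_i-x_{i-1})}.
\]
\end{enumerate}

\begin{thm}\label{main2}
Let $m\geq d\geq2$. Every admissible estimator on $\mathcal E_{r,s}$ satisfies $F(n)\geq c^n(n!)^{-r}$. Algorithm 1 is admissible on $\mathcal E_{r,s}$, satisfies $F(n)\leq C^n(n!)^{-r}$, and runs in time $O(\tau)$.
\end{thm}

\begin{proof}
The first claim is Proposition \ref{elllower}. The operators $P_t,Q_t,R_t$ are bounded for the norm $\sup_x|g(x)|/(1+|x|)$, uniformly in $t\leq1$. Iterating the identity of Lemma \ref{param} $k$ times therefore leaves a remainder $O(C^k/k!)$, and
\[
\theta=\sum_{k\geq0}\int_{0<t_1<\dots<t_k<1}\big(R_{h_1}\cdots R_{h_k}Q_{h_{k+1}}f\big)(0)\,dt.
\]
The $k$-th term is $E(Z1_{\{N=k\}})$.

By the inequality of arithmetic and geometric means, $h_1\cdots h_k\leq k^{-k}\leq1/k!$. On $\{N=k\}$ we thus have
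\[
|Z|\leq p_k^{-1}A^{k+1}(k!)^{-r/2}|f(x_{k+1})|.
\]
The point $x_{k+1}$ has density $\phi_1$, so
\[
E(Z^2)\leq C\sum_kA^{2k}(k!)^{-r}/p_k\leq C\sum_k2^{-k}.
\]
Hence the algorithm is admissible. Finally, $\tau=N+1$, which gives the tail. The order statistics can be generated from exponential spacings, so the running time is $O(N+1)$.
\end{proof}

\begin{remark}
Suppose that $M$ independent copies of an admissible estimator are run in parallel. The slowest uses at least $n$ evaluations with probability $1-(1-P(\tau\geq n))^M$. Consider the median of its cost in the worst case over the class, in the dimensions covered by the lower bounds. On $\mathcal C_{r,s}$ this median is at least $M^{1/\kappa-o(1)}$, and it can be made $O(M^{1/\kappa+\epsilon})$. On $\mathcal E_{r,s}$ its best possible value is
\[
(1+o(1))\,\frac{\log M}{r\log\log M}.
\]
\end{remark}

\section{Conclusion}

We have determined how fast the cost distribution of an unbiased estimator with bounded variance can decay, with no restriction on the form of the estimator. The horizon must be infinite even for elliptic equations, where the optimal tail is $(n!)^{-r}$ up to an exponential factor. For general equations the tail must be polynomial, with exponent $r\min(s,r-1)$. For Lipschitz payoffs, the heavy tails met in optimizing the coupled sum estimator are therefore a property of the problem.

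The lower bounds and Algorithm 1 apply to running time as well as to evaluations. The upper bounds of Section 4 count evaluations only: the first uses iterated It\^o integrals, and the second uses exact solutions of auxiliary equations with known coefficients. We have not shown that they can be matched in arithmetic cost. The critical moment $E(\tau^\kappa)$, the low dimensions excluded from the lower bounds, and the case in which $\sigma$ is no smoother than $\mu$ are also not settled here.

\end{document}
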